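# The sample complexity of oblivious sampling for multidimensional signals with Fourier constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the reconstruction of a signal on a region of $\mathbb R^d$ from noisy samples whose locations are chosen without knowing the prior on its Fourier power spectrum. For priors of effective dimension at most $s$, Xu and Gu (2023) showed that $O_d(s\log^{d+1}s)$ such samples suffice on the cube and on polyhedra with few vertices, against a lower bound of order $s$. We close this gap in every dimension $d\ge2$: on every convex polytope the optimal number of samples has exact order $s\log^d s$. On the cube we also determine the dependence on the dimension. For $s\ge Cd^3$ the optimum lies between $s(c\log s)^d$ and $s(C\log s)^d$, with $c,C$ independent of $d$. The upper bound replaces independent samples by random arithmetic progressions. The lower bound holds for all oblivious schemes, and rests on sums of real-frequency exponentials that concentrate near a vertex at $d$ independently chosen scales.

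## 1 INTRODUCTION

Bandlimited, multiband and Fourier-sparse signals, as well as the signals fitted by kriging, can all be written as

$$f(x)=\int\alpha(\xi)e^{i\langle\xi,x\rangle}\,d\mu(\xi), \tag{1}$$

where the probability measure $\mu$ is a prior on the power spectrum. The number of samples needed to reconstruct $f$ on a region $\Omega$ is governed by the effective dimension $s$ of $\mu$. A sampling scheme is *oblivious* if its locations do not depend on $\mu$, so that one design serves every prior.

Avron et al. (2019) showed that on an interval obliviousness costs at most a power of $\log s$. Xu and Gu (2023) extended this to cubes and polyhedra. Their proof gives $O_d(s\log^{d+1}s)$ samples. It does not show whether any of the logarithms is necessary, and they ask whether the dependence on $d$ can be made good enough for high dimensions. We prove the following.

- On $[0,1]^d$, $s(C\log s)^d$ oblivious samples suffice, where $C$ is an absolute constant.
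- For $d\ge2$ and $s\ge Cd^3$, every oblivious scheme on $[0,1]^d$ needs $s(c\log s)^d$ samples, whatever its reconstruction rule. In particular, no bound polynomial in $d$ and $s$ is possible.
- On every convex polytope of dimension $d\ge2$, the optimal number of samples is $\Theta(s\log^d s)$.

These statements concern the worst case over priors and accuracy levels. The hard priors use a very small accuracy parameter. We count samples only and make no claim about running time.

### 1.1 Related Works

The model is due to Avron et al. (2019). Their approach bounds the leverage scores of Fourier-sparse functions; see also Borwein and Erdélyi (2006), Erdélyi (2017), and Erdélyi et al. (2020). Recent work on sparse Fourier sums gives sharp extrapolation bounds (Zhang, 2026) and better algorithms for unknown frequencies (Cai et al., 2026), in dimension one. To our knowledge, the bound of Xu and Gu (2023) is the best published one for the multidimensional problem.

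When the sampler knows the model space, logarithmic oversampling can be avoided (Krieg, 2019; Chen and Price, 2019). Those designs are not oblivious. We use Krieg's multilevel iteration, which refines one of Wasilkowski and Woźniakowski, as the last step of our reconstruction.

Hashing frequencies by arithmetic progressions and resolving collisions in successive rounds is standard for sparse Fourier transforms (Hassanieh et al., 2012) and multiple rank-1 lattices (Kämmerer, 2018). The advantage of analysing hashing in $\ell^1$ is known from Berinde et al. (2008). Our reduction to finitely many frequencies is a continuous form of a determinantal identity used by Dereziński et al. (2020). Obtaining polynomial spaces as limits of colliding exponentials is classical (de Boor and Ron, 1990).

**Comparison with Xu and Gu (2023).** Their bound contains a factor $\log^d s$, from the integral of a leverage score bound, and a factor $\log s$, from sampling independently. We show that the first factor is unavoidable and remove the second. We keep their truncated product density and their use of translations. The new ingredients are an $\ell^1$ compressibility property of Fourier-sparse spaces (Lemma 3.1), a design that exploits it (Lemma 3.2), and the concentration example (Lemma 3.3).

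### 1.2 Basic Notations

A region is a compact subset of $\mathbb R^d$ with non-empty interior. We write $|\cdot|$ for volume or cardinality, and $a\wedge b=\min(a,b)$. The letters $c,C$ denote positive absolute constants that may change between occurrences. They never depend on $d$, and letter subscripts indicate other dependences. For a finite $\Lambda\subset\mathbb R^d$, let $V_\Lambda$ be the span of the functions $e_\xi(x)=e^{i\langle\xi,x\rangle}$, $\xi\in\Lambda$.

## 2 BACKGROUNDS

Let $\|g\|_\Omega^2=|\Omega|^{-1}\int_\Omega|g|^2$, and let $\|\cdot\|_\mu$ be the norm of $L^2(\mu)$. Let $\mathcal F:L^2(\mu)\to L^2(\Omega)$ send $\alpha$ to the function in (1), and put $\mathcal K=\mathcal F\mathcal F^*$. The effective dimension at level $\epsilon>0$ is

$$s_{\mu,\Omega,\epsilon}=\operatorname{tr}\big(\mathcal K(\mathcal K+\epsilon\mathcal I)^{-1}\big).$$

We observe values of $\tilde f=f+\nu$. The noise $\nu$ is an arbitrary square-integrable function, fixed before the samples are drawn.

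**Definition 2.1.** An *oblivious scheme* with $N$ samples draws points $x_1,\dots,x_N\in\Omega$ from a joint law that does not depend on $\mu,\alpha,\nu$. A measurable rule then computes $\hat f$ from $\mu$, $\epsilon$, the random seed and the values $\tilde f(x_j)$. The scheme is *$(s,K)$-accurate* if, whenever $s_{\mu,\Omega,\epsilon}\le s$, for every $\alpha$ and $\nu$,

$$\|\hat f-f\|_\Omega^2\le K\big(\epsilon\|\alpha\|_\mu^2+\|\nu\|_\Omega^2\big) \tag{2}$$

with probability at least $2/3$. The least such $N$ is denoted by $N_K(\Omega,s)$.

Up to the naming of constants, (2) is the guarantee of Xu and Gu. To reach failure probability $\delta$, run $O(\log(1/\delta))$ independent copies and return the output with the smallest median distance to the outputs. This replaces $K$ by $9K$.

We use one published inequality for exponential sums. If $g$ is a univariate sum of at most $n$ exponentials with real frequencies, then $\sup_{[0,1]}|g|\le\frac{\pi n}{2}\|g\|_{L^2[0,1]}$ (Erdélyi, 2017, Theorem 2.3 of the arXiv version, where the constant is credited to Denisov). Applying it in each coordinate gives, for every axis-parallel box $B$ and $|\Lambda|\le n$,

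$$\sup_B|g|\le(\pi n/2)^d\|g\|_B\qquad(g\in V_\Lambda). \tag{3}$$

### 2.1 Reduction to Finitely Many Frequencies

**Lemma 2.1.** Given $\mu,\Omega,\epsilon$, there is a random finite set $\Lambda\subset\mathbb R^d$ such that $\mathbb E|\Lambda|=s_{\mu,\Omega,\epsilon}$ and, for every $\alpha$,

$$\mathbb E\operatorname{dist}^2(\mathcal F\alpha,V_\Lambda)\le\epsilon\|\alpha\|_\mu^2,$$

where the distance is taken in $\|\cdot\|_\Omega$.

The set $\Lambda$ is drawn by the reconstruction rule. The sampler never sees it.

### 2.2 Reconstruction via Multilevel Refinement

Leverage score sampling aims at a sampled norm equivalent to $\|\cdot\|_\Omega$ on $V_\Lambda$. A weaker property is enough.

**Definition 2.2.** Let $M\ge2$ and let $p>0$ be integrable on $\Omega$. An *$(n,M,p)$-design* is a random seminorm $\|g\|_X^2=\sum_j a_j|g(x_j)|^2$, with nodes $x_j\in\Omega$ and weights $a_j\ge0$, that has two properties.

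1. For every square-integrable $g$, $\mathbb E\|g\|_X^2\le\|g\|_\Omega^2$.
2. For every $\Lambda$ with $|\Lambda|\le n$, with probability at least $0.99$, all $g\in V_\Lambda$ satisfy
$$\|g\|_\Omega^2\le M\|g\|_X^2,\qquad |g(x)|^2\le Mp(x)\big(\|g\|_X^2\wedge\|g\|_\Omega^2\big)\quad\text{for a.e. }x. \tag{4}$$

Under (4), least squares may amplify the noise energy by a factor $M$. However, the directions with large amplification span a space with small leverage everywhere, so a few extra samples can correct them.

Put $Z=|\Omega|^{-1}\int_\Omega p$ and $J=\lceil\log_2M\rceil$. For $0\le j<J$, draw an independent batch $Y_j$ of $\lceil4\cdot2^{-j}MZ\rceil$ i.i.d. points with density proportional to $p$.

> **Algorithm 1** Refine
>
> **Input:** $\mu$, $\epsilon$, and the values of $\tilde f$ on the design and on the batches $Y_j$.
>
> 1. Draw $\Lambda$ as in Lemma 2.1.
> 2. Let $f_J$ be the minimizer of $\|\tilde f-g\|_X$ over $g\in V_\Lambda$ of least norm.
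> 3. Let $U_0=V_\Lambda$. For $j\ge1$, let $U_j\subset V_\Lambda$ be spanned by the eigenvectors of the form $\|\cdot\|_X^2$, relative to $\|\cdot\|_\Omega^2$, with eigenvalue below $2^{-j}$. Let $\kappa_j$ be the reproducing kernel of $U_j$ in $L^2(\Omega)$.
> 4. For $j=J-1,\dots,0$, set
> $$f_j=f_{j+1}+\frac1{|Y_j|}\sum_{y\in Y_j}\frac{Z}{p(y)}\big(\tilde f(y)-f_{j+1}(y)\big)\kappa_j(\cdot,y).$$
>
> **Output:** $\hat f=f_0$.

**Lemma 2.2.** Let $n=\lceil100s\rceil$. An $(n,M,p)$-design, together with the batches $Y_j$ and Algorithm 1, is an $(s,72)$-accurate oblivious scheme. The batches contain at most $8MZ+J$ points.

## 3 SAMPLING ON THE UNIT CUBE

**Theorem 3.1.**

(a) For all $d\ge1$, $s\ge2$ and $K\ge72$,
$$N_K([0,1]^d,s)\le s\,(C\log s)^d .$$

(b) For every $K\ge1$ there are $c_K,C_K>0$ such that, for all $d\ge2$ and $s\ge C_Kd^3$,
$$N_K([0,1]^d,s)\ge s\,(c_K\log s)^d .$$

Part (b) holds for each single sufficiently small $\epsilon$, even if the sampler knows it.

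### 3.1 The Upper Bound

A *corner map* is a map $T:[0,1]^d\to[0,1]^d$ whose $i$-th coordinate is $\delta_iy_i$ or $1-\delta_iy_i$, with $\delta_i\in\{1,\frac12,\frac14,\dots\}$. Put $|T|=\prod_i\delta_i$.

Fix a smooth probability density $\omega$ supported in $[\frac1{16},\frac18]$. Let $I=[\frac1{16},\frac9{16}]$ and $w=\mathbf 1_I*\omega$. Then $0\le w\le1$, $w=1$ on $[\frac3{16},\frac58]$, and $w$ is supported in $[\frac18,\frac{11}{16}]$. For $k\in\mathbb Z^d$ define

$$g_T(y)=|T|^{1/2}g(Ty)\prod_iw(y_i),\qquad c_{T,k}(g)=\int_{[0,1]^d}g_T(y)e^{-2\pi i\langle k,y\rangle}dy .$$

We write $a,b$ for indices $(T,k)$. The first lemma says that $C^dn$ of these coefficients, counted over all corner maps together, control all the others.

**Lemma 3.1 (Compressibility).** There is an absolute integer $C_1$ with the following property. For $|\Lambda|\le n$ there is a set $S$ of at most $m=C_1^dn$ indices, all with $|T|\ge(C_1n)^{-4d}$, and there are numbers $L_{ab}\ge0$ with $\sum_aL_{ab}\le2$ for each $b\in S$, such that

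$$|c_a(g)|\le\sum_{b\in S}L_{ab}|c_b(g)|\qquad\text{for all }a\text{ and all }g\in V_\Lambda. \tag{5}$$

The design does not know $S$. It separates the elements of $S$ by random progressions.

> **Algorithm 2** ProgressionSamp
>
> **Input:** $d$ and $n$. Put $m=C_1^dn$, and let $r_*$ be the least integer with $2^{28r_*}>m$.
>
> 1. For $r=1,\dots,r_*$, put $N_r=\lceil2^{33-7r}m\rceil$ and draw $2^{6r}$ independent uniform pairs $(u,\theta)\in[0,1)^{2d}$.
> 2. Let $[g]_r^2$ be the average over these pairs of
> $$\sum_{|T|\ge(C_1n)^{-4d}}\ \sum_{|j|<N_r}\frac{N_r-|j|}{N_r^2}\,\big|g_T(u+j\theta\bmod1)\big|^2 . \tag{6}$$
>
> **Output:** $\|g\|_X^2=6^{-d}\sum_r2^{-r}[g]_r^2$, with nodes $T(u+j\theta\bmod1)$.

Let $\rho_d(x)=\prod_i(x_i\wedge(1-x_i))^{-1}$, as in Xu and Gu (2023).

**Lemma 3.2.** Algorithm 2 has at most $n(C\log2n)^d$ nodes. It is an $(n,M,p)$-design with $M=192\cdot6^dm$ and $p=\rho_d\wedge(2n)^{2d}$. Moreover $\int p\le(4e\log2n)^d$.

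Lemmas 2.2 and 3.2 give Theorem 3.1(a).

### 3.2 The Lower Bound

Let $\Delta_k=\{z\in[0,\infty)^d:\sum_iz_i\le k/15\}$. The next lemma places a constant fraction of a Fourier-sparse space on a fixed set near the vertex of this growing simplex. This is where $d\ge2$ is used.

**Lemma 3.3 (Concentration at a vertex).** There is an absolute constant $R$ such that the following holds. For $0<\eta\le1/2$ and $d\ge2$ there is a compact set $E\subset(0,R]^d$ with

$$\int_E\frac{dz}{z_1\cdots z_d}\le C_\eta^d . \tag{7}$$

For every integer $k\ge\max(d,C_\eta)$ we have $E\subset\Delta_k$, and there are $\Lambda\subset\mathbb R^d$ with $|\Lambda|\le2k^2$ and a subspace $W\subset V_\Lambda$ with $\dim W\ge ck^2$ such that

$$\int_E|g|^2\ge(1-\eta)\int_{\Delta_k}|g|^2\qquad(g\in W). \tag{8}$$

Weak noise can erase such signals outside $E$, so a scheme has to sample inside $E$.

**Lemma 3.4.** Let $K\ge1$, $\eta=1/(10K)$, $k\ge\max(d,C_K)$ and $2k^2\le s$. Let $A$ be an invertible affine map with $E\subset A\Omega\subset\Delta_k$. Then every $(s,K)$-accurate oblivious scheme on $\Omega$ places at least $ck^2$ points in $A^{-1}E$, in expectation.

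On the cube, $A$ can dilate each coordinate by any factor between $R$ and $k/(15d)$. Averaging over these dilations gives Theorem 3.1(b); see Appendix C.3.

## 4 SAMPLING ON POLYHEDRA

**Theorem 4.1.** Let $K\ge72$. If $\Omega\subset\mathbb R^d$ is a finite union of non-degenerate simplices, then $N_K(\Omega,s)\le C_\Omega\,s\log^ds$ for $s\ge2$. If $\Omega$ is a convex polytope and $d\ge2$, then for all sufficiently large $s$,

$$c_{\Omega,K}\,s\log^ds\le N_K(\Omega,s)\le C_\Omega\,s\log^ds .$$

All samples lie in $\Omega$, and the noise is measured on $\Omega$ only.

## 5 CONCLUSION

On convex polytopes of dimension $d\ge2$, the optimal number of oblivious samples has order $s\log^ds$. On the cube this holds up to a factor $C^d$ once $s\ge Cd^3$. We have not determined the complexity for smaller $s$, nor for $\epsilon$ only polynomially small in $s$. Our lower bound says nothing about $d=1$. It would also be useful to have a fast reconstruction algorithm for the design of Algorithm 2.

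## A PROOFS FOR SECTION 2

### A.1 Proof of Lemma 2.1

The operator $\mathcal K=\int e_\xi\otimes e_\xi\,d\mu(\xi)$ is positive and has trace one. Write $\Gamma(\cdots)$ for a Gram determinant in $L^2(\Omega)$. The Fredholm expansion reads

$$\det(\mathcal I+t\mathcal K/\epsilon)=\sum_{j\ge0}\frac{(t/\epsilon)^j}{j!}\int\Gamma(e_{\xi_1},\dots,e_{\xi_j})\,d\mu^{\otimes j}.$$

At $t=1$, the right side divided by its total defines the law of $\Lambda=\{\xi_1,\dots,\xi_j\}$. The logarithmic derivative at $t=1$ gives $\mathbb E|\Lambda|=s_{\mu,\Omega,\epsilon}$.

Now adjoin $f=\mathcal F\alpha$ to the family of vectors, as an atom of mass one, and expand again. Since $\Gamma(e_{\xi_1},\dots,e_{\xi_j},f)=\Gamma(e_{\xi_1},\dots,e_{\xi_j})\operatorname{dist}^2(f,V_\Lambda)$, we obtain

$$1+\mathbb E\operatorname{dist}^2(f,V_\Lambda)=\frac{\det(\mathcal I+\mathcal K/\epsilon+f\otimes f)}{\det(\mathcal I+\mathcal K/\epsilon)}=1+\epsilon\langle(\mathcal K+\epsilon\mathcal I)^{-1}f,f\rangle_\Omega .$$

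The claim follows from $\mathcal F^*(\mathcal F\mathcal F^*+\epsilon\mathcal I)^{-1}\mathcal F\preceq\mathcal I$. ∎

### A.2 Proof of Lemma 2.2

The count of points is a geometric sum. For the accuracy, condition on $\Lambda$ and on the design, and assume the event $\mathcal G$ that $|\Lambda|\le n$ and (4) holds. By Markov's inequality, $\mathbb P(\mathcal G)\ge0.98$.

Write $\tilde f=f^*+h$ with $f^*\in V_\Lambda$ and $h\perp V_\Lambda$. Put $q_j=f^*-f_j$, and let $P_j$ be the orthogonal projection onto $U_j$. Least squares gives $\|q_J\|_X\le\|h\|_X$. Hence $\|q_J\|_\Omega^2\le2^J\|h\|_X^2$ by (4).

The spaces $U_j$ are nested, so $q_j-q_J\in U_j$. By the definition of $U_j$,

$$\|(\mathcal I-P_j)q_j\|_\Omega^2=\|(\mathcal I-P_j)q_J\|_\Omega^2\le2^j\|q_J\|_X^2\le2^j\|h\|_X^2 .$$

The second inequality in (4) gives $\kappa_j(x,x)\le2^{-j}Mp(x)$. Given the earlier batches, the increment in Step 4 has mean $P_j(q_{j+1}+h)=P_jq_{j+1}$. Its deviation from this mean is $-P_jq_j$, and its variance is at most

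$$\frac{Z}{|Y_j|\,|\Omega|}\int_\Omega\frac{\kappa_j(y,y)}{p(y)}|q_{j+1}+h|^2dy\le\frac14\big(\|q_{j+1}\|_\Omega^2+\|h\|_\Omega^2\big).$$

Taking expectations over the batches,

$$\mathbb E\|q_j\|_\Omega^2\le2^j\|h\|_X^2+\tfrac14\mathbb E\|q_{j+1}\|_\Omega^2+\tfrac14\|h\|_\Omega^2 .$$

Iterating gives $\mathbb E\|q_0\|_\Omega^2\le2\|h\|_X^2+\frac13\|h\|_\Omega^2$.

Since $h$ is independent of the design, Property 1 and Lemma 2.1 now yield

$$\mathbb E\,\mathbf 1_{\mathcal G}\|\hat f-\tilde f\|_\Omega^2\le4\,\mathbb E\|h\|_\Omega^2\le8\big(\epsilon\|\alpha\|_\mu^2+\|\nu\|_\Omega^2\big).$$

Thus $\mathbb E\,\mathbf 1_{\mathcal G}\|\hat f-f\|_\Omega^2\le18(\epsilon\|\alpha\|_\mu^2+\|\nu\|_\Omega^2)$. So (2) with $K=72$ fails with probability at most $\frac14+0.02<\frac13$. ∎

## B PROOF OF THEOREM 3.1(a)

Throughout this appendix $\Omega=[0,1]^d$.

### B.1 Local Fourier Expansions

In dimension one, choose a smooth non-negative partition of unity $\sum_Tv_T=1$ on $(0,1)$, with $v_T$ supported in $T([\frac3{16},\frac58])$ and $|v_T^{(r)}|\le C|T|^{-r}$ for $r\le2$. One obtains it by normalizing the copies of a bump that is positive on $[\frac14,\frac12]$. In dimension $d$, take tensor products. Put

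$$\phi_{T,k}(x)=|T|^{-1/2}v_T(x)e^{2\pi i\langle k,T^{-1}x\rangle}.$$

For $g\in V_\Lambda$, every derivative of $g_T$ is $O(|T|^{1/2})$ uniformly in $T$. Hence $c(g)\in\ell^1$. Fourier inversion and the fact that $w=1$ on $[\frac3{16},\frac58]$ give $g=\sum_bc_b(g)\phi_b$, locally uniformly on the open cube.

We have $\|\phi_b\|_\Omega\le1$ and $|\phi_b|^2\le\rho_d$. Together with (3), this gives

$$\|g\|_\Omega\le\|c(g)\|_1,\qquad|g(x)|^2\le p(x)\|c(g)\|_1^2\qquad(g\in V_\Lambda,\ |\Lambda|\le n). \tag{9}$$

A point lies in at most $6^d$ of the sets $T([\frac18,\frac{11}{16}]^d)$. So, for every square-integrable $g$,

$$\|c(g)\|_2^2=\sum_T\int|g_T|^2\le6^d\|g\|_\Omega^2 . \tag{10}$$

### B.2 Proof of Lemma 3.1

First consider indices $a=(T,k)$ with $T=\operatorname{diag}(\delta_1,\dots,\delta_d)$. Define

$$\|g\|_*^2=\int_{[0,3/4]^d}|g(x)|^2\prod_ix_i^{-1/2}dx,\qquad \ell_a(g)=|T|^{1/2}\int_{I^d}g(Ty)e^{-2\pi i\langle k,y\rangle}dy,$$

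$$(A_ag)(x)=\int g(x+Tt)e^{-2\pi i\langle k,t\rangle}\prod_i\omega(t_i)\,dt .$$

Translation invariance gives $A_aV_\Lambda\subset V_\Lambda$. Since $w=\mathbf 1_I*\omega$, we have $c_a(g)=\ell_a(A_ag)$. Let $(g_l)$ be an orthonormal basis of $V_\Lambda$ for $\|\cdot\|_*$, and put

$$\lambda_a=|T|^{-1/2}\sum_l|\ell_a(g_l)|^2,\qquad\beta_{ab}=|T|^{1/4}\|A_a\phi_b\|_* .$$

By the Cauchy–Schwarz inequality and the expansion of $g$,

$$|c_a(g)|\le\sqrt{\lambda_a}\,|T|^{1/4}\|A_ag\|_*\le\sqrt{\lambda_a}\sum_b\beta_{ab}|c_b(g)|\qquad(g\in V_\Lambda). \tag{11}$$

**The numbers $\lambda_a$.** On $T(I^d)$ we have $|T|^{-1/2}\le\prod_ix_i^{-1/2}$, and a point lies in at most $4^d$ of these sets. Parseval's identity in $k$ therefore gives $\sum_a\lambda_a\le4^dn$. Applying (3) on $[0,\frac34]^d$ gives $|\ell_a(g)|\le|T|^{1/2}(2n)^d\|g\|_*$ on $V_\Lambda$. Hence $\lambda_a\le|T|^{1/2}(2n)^{2d}$.

**The numbers $\beta_{ab}$.** We claim that $\sum_a\beta_{ab}\le C^d$ for every $b$. Since $\beta_{ab}$ factors over the coordinates, we may take $d=1$. Write $b=(T',k')$, $\delta=|T|$ and $\delta'=|T'|$.

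On $[0,\frac34]$, the function $A_a\phi_b$ vanishes unless the support of $v_{T'}$ meets $[\delta/16,\frac78]$. If $T'y=\delta'y$, this forces $\delta\le10\delta'$. If $T'y=1-\delta'y$, it forces $\delta'\ge\frac15$. In both cases $\delta\le10\delta'$, and the restriction of $A_a\phi_b$ to $[0,\frac34]$ is supported in $[0,4\delta']$.

The amplitude $t\mapsto\omega(t)v_{T'}(x+\delta t)$ then has two derivatives bounded by $C$. Integrating by parts twice,

$$|A_a\phi_b(x)|\le\frac{C\delta'^{-1/2}}{(1+|k\mp k'\delta/\delta'|)^2},\qquad\text{so}\qquad\beta_{ab}\le\frac{C(\delta/\delta')^{1/4}}{(1+|k\mp k'\delta/\delta'|)^2}.$$

Summing over $k$ and over dyadic $\delta\le10\delta'$ proves the claim.

**Conclusion.** The other indices $a$ are treated by reflecting coordinates. Reflections permute the coefficients $c_b$ and preserve the number of frequencies. Combining the $2^d$ corners, (11) holds for all $a$, with $\sum_a\lambda_a\le8^dn$ and $\sum_a\beta_{ab}\le C_0^d$ for an absolute $C_0$.

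Let $S=\{a:\lambda_a>C_0^{-2d}/4\}$. The two bounds on $\lambda_a$ give the required bounds on $|S|$ and $|T|$ when $C_1$ is large. The matrix $B_{ab}=\mathbf 1[a\notin S]\sqrt{\lambda_a}\beta_{ab}$ has column sums at most $\frac12$. Entrywise,

$$|c(g)|\le B|c(g)|+\mathbf 1_S|c(g)|.$$

Since $c(g)\in\ell^1$, iterating gives (5) with $L=\sum_{j\ge0}B^j$. ∎

### B.3 Proof of Lemma 3.2

**Counting.** The number of corner maps in (6) is at most

$$2^d\binom{\lfloor4d\log_2(C_1n)\rfloor+d}{d}\le(C\log2n)^d.$$

Each carries at most $\sum_r2^{6r+1}N_r\le Cm$ nodes. With $\lambda=1/(2\log2n)$,

$$\int p\le(2n)^{2d\lambda}\int\rho_d^{1-\lambda}\le e^d(2/\lambda)^d=(4e\log2n)^d.$$

Each point $u+j\theta\bmod1$ is uniform, and the weights in the inner sum of (6) add up to one. So Property 1 follows from (10).

It remains to prove Property 2. Fix $\Lambda$, take $S$ and $L$ from Lemma 3.1, and write $c=c(g)$.

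**One progression.** Fix $S'\subset S$. Consider one pair $(u,\theta)$ with length parameter $N$, and let $[g]^2$ denote (6). Put $\pi_j=(N-|j|)/N^2$ and

$$\Phi(t)=\sum_{|j|<N}\pi_je^{2\pi ijt}=\Big(\frac{\sin\pi Nt}{N\sin\pi t}\Big)^2 .$$

Then $\Phi(0)=1$ and $\int_0^1\Phi=1/N$. If points $t_l$ are $1/N$-separated modulo one, then for every $t$,

$$\sum_l\Phi(t-t_l)\le2\Big(1+\sum_{j\ge1}\frac1{4j^2}\Big)\le3. \tag{12}$$

For $a=(T,k)\in S'$, put

$$y_a=\sum_j\pi_jg_T(u+j\theta\bmod1)e^{-2\pi i\langle k,u+j\theta\rangle}=\sum_{k'}c_{T,k'}e^{2\pi i\langle k'-k,u\rangle}\Phi(\langle k'-k,\theta\rangle).$$

Call $a$ *isolated* if $\langle k'-k,\theta\rangle$ is at distance at least $1/N$ from $\mathbb Z$ for every other $(T,k')\in S'$. For fixed $T$, the Gram matrix of the isolated exponentials in $\ell^2(\pi)$ has absolute row sums at most $3$, by (12). Hence $\sum_{a\text{ isolated}}|y_a|^2\le3[g]^2$.

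For $b\in S$ define

$$\zeta_b=\mathbf 1[b\in S'\text{ is not isolated}]+\sum_{(T,k)\text{ isolated}}\ \sum_{k'\ne k}\Phi(\langle k'-k,\theta\rangle)L_{(T,k'),b}.$$

For isolated $a$, bound $|c_a|$ by $|y_a|$ plus the terms with $k'\ne k$, and apply (5) to those terms. We obtain, for all $g\in V_\Lambda$ at once,

$$\sum_{a\in S'}|c_a|\le\sqrt{3|S'|}\,[g]+\sum_{b\in S}\zeta_b|c_b| . \tag{13}$$

By (12) and the column bound on $L$, we have $0\le\zeta_b\le7$. Since $\langle k'-k,\theta\rangle$ is uniform modulo one for $k'\neq k$, each of the two parts of $\zeta_b$ has mean at most $2|S'|/N$. Thus $\mathbb E\zeta_b\le4|S'|/N$.

**The rounds.** Put $S_1=S$. In round $r$, apply (13) with $S'=S_r$ to each of the $2^{6r}$ pairs. Given the earlier rounds, the resulting variables $\zeta_b^i$ are independent in $i$. Define

$$S_{r+1}=\Big\{b\in S:\sum_i\zeta_b^i>14\Big\}.$$

These sets need not be nested. If $b\in S_{r+1}$, then

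$$\sum_{i\ne i'}\zeta_b^i\zeta_b^{i'}\ge\Big(\sum_i\zeta_b^i\Big)\Big(\sum_i\zeta_b^i-7\Big)\ge98 .$$

By Markov's inequality, this has conditional probability at most $(2^{6r}|S_r|/N_r)^2$.

Suppose $|S_r|\le2^{-28(r-1)}m$. Then $|S_{r+1}|$ has conditional mean at most $2^{-30r-10}m$, so it exceeds $2^{-28r}m$ with probability at most $2^{-2r-10}$. Therefore, with probability at least $0.99$, we have $|S_r|\le2^{-28(r-1)}m$ for all $r\le r_*+1$. In particular $S_{r_*+1}$ is empty. We work on this event.

Put $\sigma_r=\sum_{a\in S_r}|c_a|$. Averaging (13) over round $r$ gives

$$\sigma_r\le\sqrt{3|S_r|}\,[g]_r+14\cdot2^{-6r}\sigma_1+7\sigma_{r+1}.$$

Multiply by $7^{r-1}$ and sum. Since $\sum_r14\cdot7^{r-1}2^{-6r}<\frac12$, we get $\sigma_1\le4\sqrt{3m}\sum_r2^{-r}[g]_r$. By (5), $\|c\|_1\le2\sigma_1$. The Cauchy–Schwarz inequality then gives

$$\|c\|_1^2\le192\,m\sum_r2^{-r}[g]_r^2=M\|g\|_X^2 .$$

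Also $\|c\|_1^2\le4m\|c\|_2^2\le M\|g\|_\Omega^2$, by (10). Inserting these two bounds into (9) proves (4). ∎

## C PROOF OF THEOREM 3.1(b)

### C.1 Proof of Lemma 3.3

We use three standard facts about polynomials. The first two follow from Lagrange interpolation and from expansion in Legendre polynomials, respectively.

- **(P1)** The maximum of a polynomial of degree at most $D$ on the unit circle is at most $C^D$ times its maximum on a fixed arc.
- **(P2)** The coefficients of a bivariate polynomial of degree at most $D$, where $D\ge1$, are at most $C^D$ times its $L^2$ norm on a fixed parallelogram.
- **(P3)** For $\beta\in\{0,1\}$, the orthonormal polynomials $q_j$ of $x^\beta dx$ on $[0,1]$ satisfy $x^\beta q_j(x)^2\le C/\sqrt{x(1-x)}$, uniformly in $j$ (Erdélyi et al., 1994).

Put $n=k^2$ and, for $z\in\Delta_k$,

$$\sigma=z_1,\qquad\tau=z_2+\dots+z_d,\qquad u=k(\sigma+\tau),\qquad v=k\sigma/4 .$$

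Thus $0\le4v\le u\le n/15$. Define polynomials $h_j$ by $e^{ut+vt^k}=\sum_jh_j(u,v)t^j$. For $P(t)=\sum_{j<n}P_jt^j$, let

$$G_P=\sum_{j<n}P_jh_j=\sum_{a+kb<n}P_{a+kb}\frac{u^av^b}{a!\,b!}=\int_{|t|=1}e^{ut+vt^k}P(\bar t)\frac{|dt|}{2\pi}. \tag{14}$$

For functions of $(\sigma,\tau)$ we use the norm

$$\|G\|^2=\iint_{\sigma,\tau\ge0,\ \sigma+\tau\le k/15}|G|^2\tau^{d-2}d\sigma\,d\tau=(d-2)!\int_{\Delta_k}|G|^2dz .$$

**Step 1: decay.** Let $m=\lfloor c_0n\rfloor$. Let $\mathcal P$ be the space of polynomials $\big(\frac{1-t}2\big)^{n-m}Q(t)$ with $\deg Q<m$. Normalize $P\in\mathcal P$ to have maximum modulus one on the unit circle.

On the circle, $|\frac{1-t}2|^2\le0.75$ where $\operatorname{Re}t\ge-\frac12$, and $|\frac{1-t}2|^2\ge0.95$ where $\operatorname{Re}t\le-0.9$. Apply (P1) to $Q$ on the second arc. If the absolute constant $c_0$ is small, then on the first arc

$$|P(t)|\le0.89^{\,n-m}C^m\le e^{-n/10}.$$

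Splitting the integral in (14) at $\operatorname{Re}t=-\frac12$ gives

$$|G_P|\le e^{-u/4}+e^{5u/4-n/10}\le2e^{-k(\sigma+\tau)/4}\qquad\text{on }\Delta_k. \tag{15}$$

**Step 2: a lower bound on the norm.** Let $G_P^D$ be the Taylor polynomial of $G_P$ of total degree $D$. By the integral in (14), for $0\le\sigma,\tau\le\varrho$ and $D\ge6\varrho k$,

$$|G_P-G_P^D|\le\sum_{r>D}\frac{(3\varrho k)^r}{r!}\le\Big(\frac{3e\varrho k}D\Big)^D. \tag{16}$$

Some $j<n$ has $|P_j|\ge1/n$. Write $j=a+kb$ with $0\le a,b<k$. For $D\ge2k$, the coefficient of $(u/k)^a(v/k)^b$ in $G_P^D$ has modulus

$$|P_j|\frac{k^{a+b}}{a!\,b!}\ge\frac1n .$$

By (P2), the norm of $G_P^D$ in $L^2([\frac12,1]^2,d\sigma\,d\tau)$ is at least $C^{-D}/n$. Take $D$ to be a large absolute multiple of $k$, so that (16) with $\varrho=1$ is at most half of this. On that square, $\tau^{d-2}\ge2^{-k}$. Hence

$$\|G_P\|\ge e^{-Ck}. \tag{17}$$

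In particular, $\mathcal W=\{G_P:P\in\mathcal P\}$ has dimension $m$.

**Step 3: approximation by polynomials of degree $O(k)$.** Let $R\ge9$ and $k\ge30R$. By (15) and $d\le k$, the part of $\|G_P\|^2$ outside $[0,R]^2$ is at most

$$4\int_R^\infty e^{-kr/2}r^{d-1}dr\le16e^{-kR/4}.$$

In view of (17), fix the absolute constant $R$ so that this is at most $\frac12e^{-2k}\|G_P\|^2$. The weighted area of $[0,R]^2$ is at most $R^k$. So, by (16) and (17), there is a larger absolute multiple $D$ of $k$ such that

$$\|G_P-\mathbf 1_{[0,R]^2}G_P^D\|\le e^{-k}\|G_P\|\qquad(P\in\mathcal P). \tag{18}$$

**Step 4: little mass near the axes.** Let $\Pi$ be the orthogonal projection, for $\|\cdot\|$, onto the polynomials of degree at most $D$ in each of $\sigma,\tau$, cut off to $[0,R]^2$. For $0<\gamma<1$, let $\chi$ be the indicator of the complement of $[\gamma,R]^2$. We claim that

$$\|\chi\Pi\|_{\rm HS}^2\le Ck^2\sqrt\gamma .$$

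The range of $\Pi$ has a product orthonormal basis. By (P3), its $D+1$ factors in $\sigma$ have total squared mass at most $C(D+1)\sqrt\gamma$ on $[0,\gamma]$. For the factors in $\tau$, write $d-2=2l+\beta$ with $\beta\in\{0,1\}$. After multiplication by $\tau^l$ they are orthonormal for $\tau^\beta d\tau$ and have degree at most $D+d$. By Bessel's inequality and (P3), their total squared mass on $[0,\gamma]$ is at most $C(D+d+1)\sqrt\gamma$. This proves the claim.

Let $G_1,\dots,G_m$ be an orthonormal basis of $\mathcal W$. By (18),

$$\sum_i\|\chi G_i\|^2\le2\|\chi\Pi\|_{\rm HS}^2+2me^{-2k}\le\eta m/8, \tag{19}$$

if $\gamma$ is small and $k$ is large in terms of $\eta$ alone.

**Step 5: the set $E$.** Let $\theta=(z_2,\dots,z_d)/\tau$. Lebesgue measure is the product of $d\sigma\,\tau^{d-2}d\tau/(d-2)!$ and the uniform law of $\theta$ on the simplex. For $d=2$, $\theta=1$.

Put $H(\theta)=\big((d-2)!\prod_i\theta_i\big)^{-1}$. Dirichlet's integral and Stirling's formula give

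$$\mathbb EH^{1/2}=\frac{\pi^{(d-1)/2}\sqrt{(d-2)!}}{\Gamma((d-1)/2)}\le C_2^d$$

for an absolute $C_2$, where $\Gamma$ is now the gamma function. Define

$$E=\big\{z\in(0,\infty)^d:\ \sigma,\tau\in[\gamma,R],\ H(\theta)\le(8C_2^d/\eta)^2\big\}.$$

This is a compact subset of $(0,R]^d\cap\Delta_k$, and it does not depend on $k$. The measure $dz/\prod_iz_i$ is the product of $\frac{d\sigma}\sigma\frac{d\tau}\tau$ and $H(\theta)$ times the law of $\theta$. Hence (7) holds.

By Markov's inequality, the condition on $H$ fails with probability at most $\eta/8$. Functions in $\mathcal W$ do not depend on $\theta$. Together with (19), this shows that the form $\int_{\Delta_k\setminus E}|G|^2$ has trace at most $\eta m/4$ on $\mathcal W$, relative to $\int_{\Delta_k}|G|^2$. Its eigenvectors with eigenvalue at most $\eta/2$ therefore span a space $\mathcal W'$ of dimension at least $m/2$. On $\mathcal W'$, (8) holds with $\eta/2$ in place of $\eta$.

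**Step 6: real frequencies.** For $t\in\mathbb C$, the function

$$\psi_t(z)=\exp\big(2i\operatorname{Im}(ut+vt^k)\big)=\sum_{a,b\ge0}t^a\bar t^{\,b}h_a(u,v)h_b(-u,-v)$$

is an exponential in $z$ with a real frequency. For $0\le j<n$, as $r\to0$,

$$\frac1{2nr^j}\sum_{\zeta^{2n}=1}\zeta^{-j}\psi_{r\zeta}=\sum_{a-b\equiv j\ (\mathrm{mod}\ 2n)}r^{a+b-j}h_a(u,v)h_b(-u,-v)\longrightarrow h_j(u,v)$$

uniformly on $\Delta_k$. Indeed, every pair in the sum other than $(j,0)$ has $a+b>j$.

Let $\Lambda$ be the set of frequencies of these $2n$ exponentials. Replacing each $h_j$ by the left side maps $\mathcal W'$ linearly into $V_\Lambda$. As $r\to0$, this map tends to the inclusion of $\mathcal W'$ in $L^2(\Delta_k)$. For small $r$ its image $W$ has the same dimension as $\mathcal W'$ and satisfies (8). ∎

### C.2 Proof of Lemma 3.4

Let $W_A=\{g\circ A:g\in W\}$, $q=\dim W$ and $E_A=A^{-1}E$. Let $\mu$ be uniform on the frequencies of the functions $e_\xi\circ A$, $\xi\in\Lambda$. Then $\mathcal K$ has rank at most $2k^2$, so $s_{\mu,\Omega,\epsilon}\le s$ for every $\epsilon$.

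Each $f=g\circ A\in W_A$ equals $\mathcal F\alpha$ for a unique $\alpha$. The norm $\|\alpha\|_\mu$ does not depend on $A$, and $\|f\|_\Omega^2\ge|\Delta_k|^{-1}\int_E|g|^2$. Since $W$ is finite-dimensional, $\epsilon\|\alpha\|_\mu^2\le\eta\|f\|_\Omega^2$ on $W_A$ for all small $\epsilon$, uniformly in $A$.

Give $f$ the noise $\nu=-f\mathbf 1_{\Omega\setminus E_A}$. By (8), $\|\nu\|_\Omega^2\le\eta\|f\|_\Omega^2$. So (2) requires

$$\|\hat f-f\|_\Omega^2\le\|f\|_\Omega^2/5 .$$

Suppose the expected number of points in $E_A$ is below $q/20$. With probability at least $0.9$, at most $q/2$ points lie in $E_A$. Condition on such a seed, and draw $f$ from the standard complex Gaussian law on $W_A$.

Write $f=f_0+f_1$, where $f_0$ is the orthogonal projection onto the functions of $W_A$ that vanish at those points. This subspace has dimension at least $q/2$. Since $q$ is large, Chebyshev's inequality gives $\|f_0\|_\Omega^2>\|f\|_\Omega^2/4$ with probability at least $0.9$.

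The map $f_1+f_0\mapsto f_1-f_0$ preserves the Gaussian law, the norms and all observed values. On the event above, the two signals are more than $\|f\|_\Omega$ apart, so the scheme fails on at least one of them. Its failure probability, averaged over $f$, is therefore at least $0.9\cdot0.9/2>1/3$. This contradicts accuracy. Hence the expected number of points in $E_A$ is at least $q/20\ge ck^2$. ∎

### C.3 Averaging over Scales

Take $\eta=1/(10K)$ and $k=\lfloor\sqrt{s/2}\rfloor$. If $s\ge C_Kd^3$ with $C_K$ large, then $k$ satisfies the hypotheses of Lemma 3.4, and

$$\mathcal L:=\log\frac k{15dR}\ge\frac16\log s .$$

Let $A=\operatorname{diag}(t_1,\dots,t_d)$, where the $\log t_i$ are independent and uniform on $[\log R,\log(k/15d)]$. Then $E\subset A[0,1]^d\subset\Delta_k$.

If $x$ has positive coordinates, the law of $Ax$ has density at most $\mathcal L^{-d}/\prod_iz_i$. If $x$ has a zero coordinate, then $Ax\notin E$. So (7) gives $\mathbb P(Ax\in E)\le(C_\eta/\mathcal L)^d$ for every $x$ in the cube.

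The law of the sample points does not depend on $A$. Averaging Lemma 3.4 over $A$ gives

$$ck^2\le N(C_\eta/\mathcal L)^d,$$

and hence $N\ge s(c_K\log s)^d$. ∎

## D PROOF OF THEOREM 4.1

**Upper bound.** Every point of a simplex has a relative neighbourhood that is a parallelepiped contained in the simplex. To see this, discard a barycentric coordinate that is positive at the point, and take a small box in the remaining ones. By compactness, $\Omega$ is a finite union of parallelepipeds $\Omega_1,\dots,\Omega_F$.

Affine maps preserve the number of frequencies. So Lemma 3.2 gives an $(n,M,p_i)$-design on each $\Omega_i$. Take $t$ independent copies $X_{i1},\dots,X_{it}$ of it, where $100^{-t}F\le0.01$. Put

$$\|g\|_X^2=\frac1{tF}\sum_{i,j}\frac{|\Omega_i|}{|\Omega|}\|g\|_{X_{ij}}^2,\qquad p=\sum_ip_i\mathbf 1_{\Omega_i}.$$

Property 1 is immediate. With probability at least $0.99$, every $\Omega_i$ has a copy that satisfies (4). Then (4) holds on $\Omega$ with $M$ replaced by $tFM\max_i|\Omega|/|\Omega_i|$. Lemma 2.2 gives the upper bound.

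**Lower bound.** Choose faces $F_0\subset F_1\subset\dots\subset F_d=\Omega$ with $\dim F_j=j$, and a point $b_j$ in the relative interior of each $F_j$. For $1\le i\le d$, choose an affine function $\ell_i$ that maps $\Omega$ into $[0,1]$ and whose zero set in $\Omega$ is $F_{i-1}$. For $x=b_0+\sum_{j\ge1}\theta_j(b_j-b_0)$,

$$\ell_i(x)=\sum_{j\ge i}\ell_i(b_j)\theta_j .$$

This system is triangular with positive diagonal, so $\ell=(\ell_1,\dots,\ell_d)$ is invertible. There is $c_\Omega>0$ such that the conditions $0\le\ell_1(x)\le c_\Omega$ and $0\le\ell_{i+1}(x)\le c_\Omega\ell_i(x)$ imply $\theta_j\ge0$ and $\sum_j\theta_j\le1$. They therefore imply $x\in\Omega$.

Take $\eta$ and $k$ as in Appendix C.3. The set $E$ is a compact subset of $(0,\infty)^d$ that does not depend on $k$. Hence there is $B=B_{\Omega,K}\ge1$ such that $A=\operatorname{diag}(t_1,\dots,t_d)\circ\ell$ satisfies $E\subset A\Omega\subset\Delta_k$ whenever

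$$t_1\ge B,\qquad t_{i+1}\ge Bt_i,\qquad t_d\le k/(15d).$$

The admissible vectors $(\log t_i)$ form a simplex of volume $\mathcal V=(\log k-O_{\Omega,K}(1))^d/d!$. Choose one uniformly. As in Appendix C.3, $\mathbb P(Ax\in E)\le C_\eta^d/\mathcal V$ for every $x\in\Omega$. Lemma 3.4 gives $N\ge ck^2\mathcal V/C_\eta^d\ge c_{\Omega,K}\,s\log^ds$ for large $s$. ∎
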